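# Screen and Challenge: The Exact Capacity of Anytime Best Arm Identification under Insufficient Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many arms can be searched with $T$ noisy pulls. The $N\le\infty$ arms come from an unknown reservoir in which a fraction $F(\epsilon)\sim A\epsilon^{1/\alpha}$ is $\epsilon$-best. For $\alpha<1/2$, the smallest achievable probability of missing an $\epsilon$-best arm is $\exp\{-Np(T/N)F(\epsilon)\}+o(1)$, where $p$ is the value of a stopping problem for one arm. One anytime algorithm, Screen and Challenge (SC), attains this bound for all $\epsilon$ and all large $T$ without knowing the reservoir or the noise model. Its simple regret is $1+o(1)$ times that of the Bayes-optimal policy. With Gaussian noise, SC remains optimal at $\alpha=1/2$, where the optimal simple regret for $N=\infty$ is $(1+o(1))\sqrt{\pi\ln T\ln\ln T/(2T)}$. This boundary is sharp: for $\alpha>1/2$, no algorithm is optimal for all $\epsilon$ at once, even if it knows the reservoir and the budget.

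## 1 Introduction

In Best Arm Identification (BAI), a learner pulls arms with unknown reward distributions and then recommends one of them. When arms are plentiful, each pull can either bring in a new candidate or reduce the uncertainty about an old one. The right balance depends on the noise, the budget and the frequency of good arms, and all three are often unknown.

Hwang and Park [13] study this problem through the *screening capacity* of an algorithm, the number of arms that it can keep in contention. They split the error into non-inclusion of a good arm and misidentification among the included arms, and show that their anytime algorithm, Box Thirding (B3), keeps $\Theta(T)$ candidates. A candidate count does not determine performance, however. Pulling $T$ arms once each maximizes the count and identifies almost nothing. We therefore ask whether the problem itself has a screening capacity, and whether one anytime algorithm can reach it.

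We answer both questions when good arms are rare. There is an effective number of arms $W$ such that the best possible recommendation is asymptotically distributed as the best of $W$ arms observed without noise. Below a critical tail exponent and for $T\le N$, we have $W=\kappa T$, where $\kappa\in(0,1]$ depends only on the reservoir.

Our algorithm, Screen and Challenge (SC), attains $W$ including its constant. Thus, to first order, knowing the budget, the accuracy, the prior or the noise model has no value. SC is described in Section 3.

Section 4 states the results. For Gaussian noise they give a dichotomy: an algorithm that is optimal at every accuracy exists if and only if $\alpha\le1/2$, and then SC is one. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Setup and Notations

There are $N\in\{4,5,\ldots,\infty\}$ arms. Their reward distributions are drawn independently from a *reservoir* $\Pi$, and each is 1-sub-Gaussian with mean $\mu_i\in[-D,D]$. Let $\mu^*$ be the essential supremum of the mean, and put
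$$\Delta_i=\mu^*-\mu_i,\qquad F(\epsilon)=\mathbb P(\Delta_i\le\epsilon).$$
An arm is *$\epsilon$-best* if $\Delta_i\le\epsilon$. The arm recommended after $T$ pulls is $a_T$, and the simple regret is $\mathbb E\Delta_{a_T}$.

Let $P$ be the law of the reward sequence of a random arm, and let $P_\epsilon$ be its law given $\Delta\le\epsilon$. We assume throughout:

- **(A1)** $F(\epsilon)\sim A\epsilon^{1/\alpha}$ as $\epsilon\to0$, for some $A,\alpha>0$.
- **(A2)** There are a law $P_*$ and constants $C,\gamma>0$ such that $|P_\epsilon(E)-P_*(E)|\le CK\epsilon^\gamma$ for every $K$ and every event $E$ that depends on the first $K$ rewards.

Assumption (A1) is the reservoir form of the $\alpha$-parametrization used in [13, 21]. Assumption (A2) says that the rewards of top arms have a limiting law. It holds for Bernoulli rewards, and for normal rewards whose variances lie in some interval $[\sigma_0^2,1]$, $\sigma_0>0$, and are independent of the means. We call the reservoir *Gaussian* if every arm is $\mathcal N(\mu_i,1)$.

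Put $m=\min(N,T)$. Limits are taken as $m\to\infty$ with $\Pi$ fixed, and no relation between $N$ and $T$ is imposed. Unnamed positive constants $c,C$ may depend on $\Pi$.

### 2.2 Related Work

**Theoretical results for many arms.** Carpentier and Valko [4] found the minimax simple regret $T^{-\min(\alpha,1/2)}$, up to constants for $\alpha>1/2$ and up to polylogarithmic factors for $\alpha\le1/2$. Bounds for other reservoirs appear in [2, 8]. Gong and Sellke [12] found a sharp error exponent when the accuracy stays fixed as $T\to\infty$. We study the shrinking accuracies that determine the simple regret. Exact constants are known for cumulative regret with infinitely many Bernoulli arms [3], and for greedy selection when all inferior means are equal [17]. We know of no earlier limit law or exact constant for the optimal simple regret in our setting, even with a known prior.

**Search with a known prior.** Minimizing the expected time to certify one good arm from an unlimited supply reduces to a one-arm stopping problem [5, 16, 18]. Our capacity is a quantity of that kind. Here the budget is hard and unknown, the supply may be finite, and the prior must be learned.

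**Anytime strategies.** Bracketing [15, 21] handles unknown budgets at a logarithmic cost. The bound for B3 in [13] adds a non-inclusion term $\exp\{-\Omega(TN_{\epsilon/2}/N)\}$, where $N_{\epsilon/2}$ counts the $\epsilon/2$-best arms, to a misidentification term $\exp\{-\Omega(T\epsilon^2/N)\}$. The second term is uninformative when $T=O(N)$ and $\epsilon\to0$.

Several of our tools are borrowed. Deferring arms and reusing their observations is central to B3. The nested rules below follow the ratio constructions of Gittins [11] and Sidney [19]. Challenging a stored champion is standard in streaming bandits [1]. Our test uses an iterated-logarithm boundary [7, 14], and the multiscale change of measure at $\alpha=1/2$ is in the spirit of [6, 10]. The amplification step in Appendix B.4 uses staged elimination, as in [9, 21].

## 3 The Screen and Challenge Algorithm

SC uses only $N$ and the sub-Gaussian constant. It stores a *champion*, initially arm 1, and a *benchmark* $B$, initially $-\infty$. Whenever it is stopped, it recommends the champion.

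### 3.1 Operations and Main Algorithm

Epoch $j\ge1$ introduces the arms $2^j\le i<2^{j+1}$ with $i\le N$. Let $K_j$ be the least power of two that is at least $\sqrt j$, and set
$$n_j=\lceil2^{j/4}\rceil,\qquad \epsilon_j=2^{-\sqrt j},\qquad L_j=2+\sqrt{\ln j}.$$

At depth $K$, a reward is *rounded* up to a multiple of $1/K$ and clipped to $[-K,K]$. A *tree rule* is a prefix-closed set $S$ of strings of fewer than $K$ rounded rewards.

**SCREEN$(i,S)$.** Pull arm $i$ as long as its rounded screening history belongs to $S$. The arm *passes* if this history reaches length $K$. Otherwise it is deferred and keeps its history.

**PILOT$(j)$.** Set $K=K_j$, and pull each of the first $n_j$ arms of the epoch $K+n_j$ times. Call such an arm *elite* if its average over the last $n_j$ pulls is within $\epsilon_j$ of the largest such average. The mode becomes *crowded* if the elite fraction exceeds $\epsilon_j^2/j$, and *sparse* otherwise.

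Let $\hat P(h)$ be $1/n_j$ plus the fraction of pilot arms whose rounded history begins with $h$. Let $\hat P_*(h)$ be the fraction of elite arms whose history begins with $h$. Put
$$\hat c(S)=\sum_{h\in S}\hat P(h),\qquad \hat y(S)=\sum_{h\in S,\ |h|=K-1}\hat P_*(h).$$
Starting from $S_0=\emptyset$, choose a tree rule $S_r\supsetneq S_{r-1}$ that maximizes $\hat y(S_r\setminus S_{r-1})/\hat c(S_r\setminus S_{r-1})$. Repeat until the full tree is reached.

The current epoch and mode determine
$$M_j=\begin{cases}\lceil2^j/j^3\rceil&\text{(sparse)},\\ \lceil2^jj\sqrt{1+\ln j}\,\rceil&\text{(crowded)},\end{cases}\qquad w_j=3\sqrt{j/M_j}.$$
Define also $u_L(n)=(1+1/L)\sqrt{2n(\ln\ln(en)+L)}$.

**CHALLENGE$(i)$.** Draw up to $M_j$ fresh rewards from arm $i$, with partial sums $Y_n$. Discard the arm as soon as $Y_n+u_{L_j}(n)<nB$. If it survives and $Y_{M_j}/M_j-w_j>B$, make it the champion and set $B=Y_{M_j}/M_j-w_j$.

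**Algorithm 1: Screen and Challenge**

1. *First sweep.* For $j=1,2,\ldots$ while $2^j\le N$:
   - If $4^j\le N$, run PILOT$(j)$. Otherwise keep the previous depth, mode and rules.
   - Pull the champion $M_j$ fresh times, and reset $B$ to the average minus $w_j$.
   - Visit the non-pilot arms $i$ of the epoch in order. In sparse mode, run SCREEN$(i,S_1)$. In crowded mode, let $i$ pass at once. If $i$ passes, run CHALLENGE$(i)$.
2. *Later sweeps*, which count as part of the last epoch. For $r=2,3,\ldots$, visit in order the non-pilot arms introduced since the last pilot. If $i$ has not yet passed, run SCREEN$(i,S_r)$, and challenge it if it now passes.

Any budget that remains after the last rule is ignored.

### 3.2 Justification of the Algorithm

When $\alpha<1/2$, almost all pulls go to ordinary arms. Efficiency is then measured by the chance that a top arm survives, per pull spent on an ordinary arm. The rule $S_1$ maximizes an estimate of this ratio, and it may reject most top arms in doing so.

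Once new arms run out, SC returns to the deferred ones with more patient rules. These rules are nested, so no work is lost when the budget turns out to be larger.

When $\alpha=1/2$, the challenges dominate the cost and screening is skipped.

## 4 Theoretical Analysis

### 4.1 Screening Capacity and Data-poor Condition

A *rule* is a randomized stopping time $\tau\in\{0,1,\ldots,\infty\}$ for the rewards of one arm. Its *cost* is $E_P\tau$.

**Definition 4.1 (Screening Capacity).** The *capacity curve* and the *capacity* of the reservoir are
$$p(c)=\sup\{P_*(\tau=\infty):E_P\tau\le c\},\qquad \kappa=p(1).$$

A *depth-$K$ rule* satisfies $\tau\le K$, and its *yield* is $P_*(\tau=K)$. Let $p_K(c)$ be the supremum of the yield at cost at most $c$. Define $\bar p_K(c)$ in the same way for rules that see only rounded rewards, that is, for mixtures of tree rules. Then $\bar p_K\le p_K$, and truncation gives $p\le p_K$.

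All three curves are nondecreasing, and they are concave because rules can be mixed. They are also linear on $[0,1]$. Indeed, a rule of cost at most $c\le1$ starts with probability at most $c$, and this probability can be multiplied by $1/c$. In particular, $p(c)\le\kappa c$, with equality for $c\le1$.

For example, take Bernoulli arms with $\mu^*=1$ and $F(\epsilon)=\epsilon^{1/\alpha}$ on $[0,1]$, where $\alpha<1/2$. Under $P_*$ every reward is 1. A rule with $P_*(\tau=\infty)=y$ therefore costs at least $y\sum_{n\ge0}\mathbb E\mu^n=y/(1-\alpha)$. Starting with probability $y$ and stopping at the first zero attains this cost. Hence
$$p(c)=\min\{(1-\alpha)c,1\},\qquad\kappa=1-\alpha.$$

**Definition 4.2 (Effective Number of Arms).**
$$W=\begin{cases}Np(T/N)&\text{if }\alpha<1/2,\\[2pt] \min\Big\{N,\dfrac{T}{2A\ln T\ln\ln T}\Big\}&\text{if }\alpha=1/2\text{ and }\Pi\text{ is Gaussian}.\end{cases}$$
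For $N=\infty$, the first line means $\kappa T$.

For $\alpha<1/2$, this yields a data-poor condition that does not depend on the algorithm. Let $c_*=\sup\{c:p(c)=\kappa c\}\ge1$. As long as $T\le c_*N$, we have $W=\kappa T$, so additional arms would be of no use.

### 4.2 Main Result

Let $e^*(\epsilon)$ be the infimum of $\mathbb P(\Delta_{a_T}>\epsilon)$ over all algorithms, including those that know $\Pi$, $N$, $T$ and $\epsilon$.

**Theorem 4.3 (Capacity Theorem).** *Suppose that $\alpha<1/2$, or that $\alpha=1/2$ and $\Pi$ is Gaussian. As $\min(N,T)\to\infty$, uniformly in $\epsilon>0$,*
$$e^*(\epsilon)=e^{-WF(\epsilon)}+o(1)\qquad\text{and}\qquad\mathbb P_{\rm SC}(\Delta_{a_T}>\epsilon)=e^{-WF(\epsilon)}+o(1).$$

**Corollary 4.4 (Simple Regret).** *Under the same conditions, the Bayes-optimal simple regret and the simple regret of SC are both*
$$(1+o(1))\,\Gamma(1+\alpha)\,(AW)^{-\alpha}.$$
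*For $T\le N$, the leading term is $\Gamma(1+\alpha)(A\kappa T)^{-\alpha}$ when $\alpha<1/2$, and $\sqrt{\pi\ln T\ln\ln T/(2T)}$ when $\alpha=1/2$.*

The last expression does not depend on the reservoir at all. Beyond the critical exponent, different accuracies require different algorithms.

**Theorem 4.5 (Sharpness).** *Let $\Pi$ be Gaussian with $\alpha>1/2$, and let $N=\infty$. There are $x_1,x_2,\rho>0$ such that, for all large $T$, every algorithm satisfies*
$$\mathbb P\big(\Delta_{a_T}>x/\sqrt T\big)\ge e^*\big(x/\sqrt T\big)+\rho\quad\text{for some }x\in\{x_1,x_2\}.$$
*This includes algorithms that know $\Pi$ and $T$.*

*Remark.* B3 spends $\lceil r_0^l\rceil$ pulls at level $l$ on an asymptotic fraction $2^{-l}$ of its arms, where $r_0\approx1.728$. For $N=\infty$, it thus examines at most $(1-r_0/2+o(1))T<0.14T$ arms. In the Bernoulli example $\kappa>1/2$, so B3 needs more than three times the budget of SC to reach the same simple regret.

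The next two subsections state the components of Theorem 4.3. They are combined in Appendix B.3, and Theorem 4.5 is proved in Appendix B.4.

### 4.3 Non-Inclusion Probability

The lower bound reduces an arbitrary adaptive algorithm to a family of one-arm rules.

**Proposition 4.6.** *Fix an algorithm, $K\ge1$, $\theta\in(0,1)$ and $\epsilon$ with $f=F(\epsilon)\in(0,1)$. Let $q$ be the posterior probability that an arm is $\epsilon$-best given its first $K$ rewards. There are depth-$K$ rules $\tau_i$, one per arm, with $\sum_iE_P\tau_i\le T+K$ and $\sum_iP(\tau_i\ge1)\le m+1$, such that*
$$\mathbb P(\Delta_{a_T}>\epsilon)\ge\exp\Big\{-\frac f{1-\theta}\sum_iP_\epsilon(\tau_i=K)\Big\}-(m+1)fP_\epsilon(q>\theta).\tag{1}$$

**Proposition 4.7.** *Let $K\to\infty$, through powers of two in the case of $\bar p_K$.*

*(a) If $\alpha<1/2$, then $\kappa>0$, and $p_K/p\to1$ and $\bar p_K/p\to1$ uniformly on $(0,\infty)$.*

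*(b) If $\alpha=1/2$ and $\Pi$ is Gaussian, then $p_K(1)\le(1+o(1))/(2A\ln K\ln\ln K)$.*

In case (a), we have $\kappa m\le W\le m$. The next result shows that SC learns the capacity curve. Write $c(S)$ and $y(S)$ for the true cost and yield of a tree rule.

**Proposition 4.8.** *Let $\alpha\le1/2$. For large $j$, with probability at least $1-\exp(-n_j^{1/3})$, PILOT$(j)$ succeeds in the following sense. The mode is crowded if and only if $\alpha=1/2$. Moreover, if $\alpha<1/2$, then:*

*(a) $y(S_1)\ge(1-o(1))\kappa\,c(S_1)$;*

*(b) for $r\ge1$, every mixture of $S_r$ and $S_{r+1}$ with cost $c$ has yield at least $(1-o(1))p(c)$.*

*The $o(1)$ terms are deterministic and vanish as $j\to\infty$.*

### 4.4 Misidentification Among the Arms That Pass

Let $\alpha\le1/2$ and $j_0=\lfloor\frac13\log_2m\rfloor$. Call the epochs $j>j_0$ and their non-pilot arms *late*. With probability $1-O(1/m)$, every pilot from epoch $j_0$ on succeeds. We condition on the pilot data and on this event. The rules and modes are then fixed, and the non-pilot arms remain independent.

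Call a challenged arm $i$ *steady* if its entire sequence of challenge rewards satisfies $Y_n\ge n\mu_i-u_{L_j}(n)$ for all $n$, where $j$ is the epoch of the challenge.

**Proposition 4.9.** *Outside an event of probability $O(1/m)$, once a steady arm $i$ has completed a challenge in an epoch $j\ge j_0$, we have at all later times*
$$\mu_{\rm champion}\ge B\ge\mu_i-Cw_j.$$

It remains to count the pulls. A *plan* is an initial segment of the sequence of visits in Algorithm 1. Given the pilots, it assigns a fixed rule to each late arm $i$ that it contains. Write $c_i\ge1$ and $y_i$ for the cost and yield of that rule in sparse mode.

**Proposition 4.10.** *Outside an event of probability $O(1/m)$, the following plans take at most $X+X'+o(m)$ pulls, where $X,X'\ge0$ and the $o(m)$ term is deterministic.*

*(a) Let $\alpha<1/2$, let the plan contain only arms $i\le2m$, and put $t=\sum_ic_i$. Then*
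$$\mathbb EX=t,\qquad \operatorname{Var}X=O(t\sqrt{\ln m}),\qquad\mathbb EX'=o(t).$$

*(b) Let $\alpha=1/2$, let the plan be the first sweep up to arm $n\in[m^{0.4},m]$, and put $t=2An\ln n\ln\ln n$. For each fixed $\eta\in(0,1)$, we can take*
$$\mathbb EX\le(1+o(1))(1-\eta)^{-4}t,\qquad\operatorname{Var}X=o(t^2),\qquad\mathbb EX'=o(t).$$

## 5 Conclusion

When good arms are rare, noise acts as an exact reduction in the number of arms that can be searched, and one anytime algorithm attains this limit without prior information. For Gaussian noise, optimality at all accuracies is possible precisely when $\alpha\le1/2$.

Our results are asymptotic for each fixed reservoir. The schedules in SC were chosen for the proof, and we make no claim about small budgets. The exact constant in the simple regret for $\alpha>1/2$ is not determined here.

## References

[1] S. Assadi and C. Wang. Exploration with limited memory. STOC, 2020.

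[2] M. Aziz, K. Jamieson and J. Aslam. Pure-exploration for infinite-armed bandits with general arm reservoirs. arXiv:1811.06149.

[3] T. Bonald and A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. NeurIPS, 2013.

[4] A. Carpentier and M. Valko. Simple regret for infinitely many armed bandits. ICML, 2015.

[5] K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. COLT, 2014.

[6] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774.

[7] D. Darling and H. Robbins. Iterated logarithm inequalities. PNAS, 1967.

[8] R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. NeurIPS, 2021.

[9] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[10] R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.

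[11] J. Gittins. Bandit processes and dynamic allocation indices. JRSS B, 1979.

[12] X.-Y. Gong and M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

[13] S. Hwang and J. Park. Box Thirding: Anytime best arm identification under insufficient sampling. arXiv:2602.18186.

[14] K. Jamieson, M. Malloy, R. Nowak and S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. COLT, 2014.

[15] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.

[16] L. Lai, H. V. Poor, Y. Xin and G. Georgiadis. Quickest search over multiple sequences. IEEE Trans. Inf. Theory, 2011.

[17] Z. Li, W. Fan and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

[18] S. Schmit, V. Shah and R. Johari. Optimal testing in the experiment-rich regime. arXiv:1805.11754.

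[19] J. Sidney. Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. Oper. Res., 1975.

[20] J. Ville. Étude critique de la notion de collectif. Gauthier-Villars, 1939.

[21] Y. Zhao, C. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. ICML, 2023.

## Appendix A. Notations and Known Inequalities

Let $Z_n$ be the partial sums of independent centered 1-sub-Gaussian variables. The maximal inequality [20] gives $\mathbb P(\max_{k\le n}Z_k>u)\le e^{-u^2/(2n)}$ for $u>0$. For $L\ge2$ and $d>0$, define
$$\sigma(d)=\inf\{n\ge1:Z_n+u_L(n)+1<nd\}.$$

**Lemma A.1.**

*(i) $\mathbb P(\exists n:Z_n<-u_L(n))\le(L+1)^2e^{-L}$.*

*(ii) Let $\eta\in(0,1)$ and $M\le\infty$. If $u_L(n)+1<(1-\eta)nd$ whenever $n_0<n\le M$, then $\mathbb E\min(\sigma(d),M)\le n_0+1+2/(\eta d)^2$.*

*Proof.* (i) Put $\theta=1+1/L$. By the maximal inequality, a crossing with $\theta^k\le n<\theta^{k+1}$ has probability at most $e^{-L}(1+k\ln\theta)^{-\theta}$. The sum over $k\ge0$ is at most $e^{-L}(1+L/\ln\theta)$, and $\ln\theta\ge1/(L+1)$.

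(ii) For $n_0<n\le M$, we have $\mathbb P(\sigma(d)>n)\le\mathbb P(Z_n>\eta nd)\le e^{-n\eta^2d^2/2}$. Sum over $n$. ∎

By (i), given its distribution and its screening rewards, an arm challenged in epoch $j\ge j_0$ is steady with probability $1-o(1)$.

If $\alpha<1/2$, fix $2<b<\min(4,1/\alpha)$. Since $u_L(n)+1\le C\sqrt L\,n^{1-1/b}$, part (ii) gives $\mathbb E\sigma(d)\le CL^2d^{-b}$ for $d\le2D$. By (A1), $\Delta^{-b}$ has a finite moment of some order greater than one. Hölder's inequality then gives $s\in(0,1)$ such that
$$\mathbb E\big[\mathbf 1_E\,\sigma(\Delta/2)\big]\le CL^2\,\mathbb P(E)^s.\tag{2}$$
Here the arm is random, $E$ is any event concerning its earlier rewards, and $\sigma$ uses fresh rewards.

We also use the following published result.

**Theorem A.2** (Carpentier and Valko [4, Theorem 2]). *Suppose that $N=\infty$, rewards are bounded, and $F(\epsilon)=\Theta(\epsilon^\beta)$ as $\epsilon\to0$, with $\beta<2$. There is $C_0$ such that, for every large $n$, some algorithm with budget $n$ returns an arm of gap at most $C_0/\sqrt n$ with probability at least $0.9$.*

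The theorem applies to Gaussian reservoirs with $\alpha>1/2$. Replace each reward by the indicator that it is positive. The mean of this indicator is an increasing bi-Lipschitz function of $\mu\in[-D,D]$.

## Appendix B. Proofs of Theoretical Results

### B.1 Proofs of Section 4.3

#### Proposition 4.6

Append at most $K$ pulls to the algorithm so that $a_T$ is pulled at least $K$ times.

Generate each arm as follows. Draw its first $K$ rewards $x_i$ from $P$. Then draw two continuations, from the conditional laws given $(x_i,\Delta_i\le\epsilon)$ and given $(x_i,\Delta_i>\epsilon)$. Conditionally independently, mark the arm good with probability $q_i=q(x_i)$. The real run uses the continuation that matches the mark.

A *shadow run* uses the same random seed and the second continuation for every arm. Let $I$ be the set of arms that it pulls at least $K$ times. If no arm of $I$ is marked good, the two runs coincide and $a_T\in I$ is not $\epsilon$-best. Given $(x_i)$, the marks are independent of the shadow run. Hence
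$$\mathbb P(\Delta_{a_T}>\epsilon)\ge\mathbb E\prod_{i\in I}(1-q_i)\ge\mathbb E\exp\Big\{-\sum_{i\in I}\frac{q_i}{1-\theta}\Big\}-\mathbb E\sum_{i\in I}q_i\mathbf 1\{q_i>\theta\}.$$

Let $\tau_i$ be the number of pulls of arm $i$ in the shadow run, truncated at $K$. Fix the seed and the data of the other arms. For $n<K$, the event $\{\tau_i>n\}$ then depends only on the first $n$ entries of $x_i$. Thus $\tau_i$ is a depth-$K$ rule. The two stated constraints hold because the run makes at most $T+K$ pulls on at most $m+1$ arms.

Bayes' formula gives $\mathbb E[q_i\mathbf 1\{i\in I\}]=fP_\epsilon(\tau_i=K)$. Since $\{\tau_i\ge1\}$ is independent of $x_i$, it also gives
$$\mathbb E[q_i\mathbf 1\{q_i>\theta,\ i\in I\}]\le P(\tau_i\ge1)\,fP_\epsilon(q>\theta).$$
Jensen's inequality now yields (1). ∎

#### Proposition 4.7(a)

By linearity on $[0,1]$, it suffices to consider $c\ge1$. Fix a small $\eta>0$ and choose $L$ with $(L+1)^2e^{-L}\le\eta$.

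**Step 1: Extending a finite rule.** Take a depth-$k$ rule of cost at most $c$. When an arm passes, keep pulling it until its fresh rewards satisfy $Y_n+u_L(n)<n\mu^*$. An arm passes with probability at most $c/k$. By (2), the additional cost is at most $CL^2(c/k)^s\le\eta c$ once $k$ exceeds a threshold depending only on $\eta$ and $\Pi$.

For $\zeta>0$, consider the event that the arm passes and $Y_n+u_L(n)<n\mu^*-\zeta$ for some $n\le n_1$. If $n_1\epsilon\le\zeta$, Lemma A.1(i) bounds its $P_\epsilon$-probability by $\eta P_\epsilon(\text{pass})$. Let $\epsilon\to0$, then $\zeta\to0$, and then $n_1\to\infty$. This shows that the extension loses at most a fraction $\eta$ of the yield. Therefore
$$(1+\eta)p(c)\ge p((1+\eta)c)\ge(1-\eta)p_k(c).$$
This proves $p_K/p\to1$ uniformly. Since $p_k(1)\ge1/k$, it also proves $\kappa>0$.

**Step 2: Rounding.** Fix $k$ as above. Since $p_k(k)=1$, monotonicity and concavity reduce the claim, up to a factor $1+\eta$, to finitely many $c\in[1,k]$. For each of them, take a nearly optimal depth-$k$ rule.

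The rounding partitions refine as $K$ doubles and generate the Borel sets. By martingale convergence, the rule agrees with a rule based on rounded rewards, with probability tending to one under both $P$ and $P_*$.

Extend the rounded rule to depth $K$ by the test of Step 1, applied to rounded rewards. Under either law, clipping occurs with probability at most $2Ke^{-(K-D)^2/2}=o(1/K)$. Without clipping, each rounded sum lies in $[Y_n,Y_n+1]$. The test then stops no earlier than the exact test and no later than $\sigma(\Delta)$.

The estimates of Step 1 thus give $\bar p_K(c)\ge(1-O(\eta))p_k(c)\ge(1-O(\eta))p(c)$ for large $K$. Together with $\bar p_K\le p_K$, this completes the proof. ∎

#### Proposition 4.7(b)

Write $\ell=\ln\ln K$, and let $P^d$ be the reward law of an arm with gap $d$, so that $P_*=P^0$. We show that every depth-$K$ rule with yield $y$ costs at least $(2A-o(1))y\ell\ln K$.

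Conditioning on $\tau\ge1$ preserves the ratio of cost to yield, so assume $\tau\ge1$. The claim is then trivial if $y\le e^{-2\ell}$. Assume $y>e^{-2\ell}$, and put $G(n)=P_*(\tau>n)$, so that $G(n)\ge y$ for $n<K$.

Fix a small $\eta>0$. Consider the scales $x_k=(1+\eta)^{-k}$ that lie in $[\ell/\sqrt K,\,1/\ln K]$. There are $(1+o(1))\ln K/(2\ln(1+\eta))$ of them. Set
$$a_k=\Big\lfloor\frac1{\ell^2x_k^2}\Big\rfloor,\qquad a_k'=\Big\lfloor\frac{2(1-\eta)\ell}{x_k^2}\Big\rfloor<K,\qquad h_k=\ln\frac{G(a_k)}{G(a_k')}.$$

**Step 1: One scale.** Let $d\le x_k$. Under $P_*$, the log-likelihood ratio of $P^d$ to $P_*$ on the first $a_k$ rewards is $\mathcal N(-v/2,v)$ with $v\le\ell^{-2}$. The likelihood ratio is therefore below $1-\eta$ with probability at most $e^{-c_\eta\ell^2}=o(y)$.

Under $P^d$, the log-likelihood ratio on rewards $a_k+1,\ldots,a_k'$ is $\mathcal N(v'/2,v')$ with $v'\le2(1-\eta)\ell$. It exceeds $(1-\eta/2)\ell$ with probability $o(1)$. Given the seed and the first $a_k$ rewards, it follows that
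$$P^d(\tau\le a_k'\mid\cdot)\le e^{(1-\eta/2)\ell}P_*(\tau\le a_k'\mid\cdot)+o(1).$$
Integrate over the event that $\tau>a_k$ and the first likelihood ratio is at least $1-\eta$. Since $G(a_k)-G(a_k')\le G(a_k)h_k$, we obtain
$$P^d(\tau>a_k')\ge(1-\eta)\,G(a_k)\big[1-o(1)-e^{(1-\eta/2)\ell}h_k\big].\tag{3}$$

**Step 2: Summing over scales.** Each integer lies in $O_\eta(\ln\ell)$ of the intervals $(a_k,a_k']$. Hence $\sum_kh_k\le O_\eta(\ln\ell)\ln(1/y)=O_\eta(\ell\ln\ell)$. Since $e^{\ell}=\ln K$, all but $o(\ln K)$ scales satisfy $e^{(1-\eta/2)\ell}h_k\le\eta$.

At such a scale, (3) shows that an arm with gap in $(x_{k+1},x_k]$ costs at least $((1-\eta)^2-o(1))ya_k'$. This interval has probability $(A+o(1))(1-(1+\eta)^{-2})x_k^2$. Summing gives
$$E_P\tau\ge(2A-o(1))\,y\ell\ln K\cdot(1-\eta)^3\,\frac{1-(1+\eta)^{-2}}{2\ln(1+\eta)}.$$
Let $\eta\to0$. ∎

#### Proposition 4.8

**Step 1: Estimation.** Write $n=n_j$ and $\epsilon=\epsilon_j$. Both $1/\epsilon$ and the number $H$ of strings in the tree are $n^{o(1)}$. By Hoeffding's inequality, outside probability $C(n+H)e^{-\sqrt n/2}$, the following are within $n^{-1/4}$ of their true values:

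- the $n$ averages used to select the elite;
- the pilot frequencies of $\{\Delta\le x\}$ for $x\in\{\epsilon^2,\epsilon,\epsilon\pm2\epsilon^2\}$;
- the pilot frequencies of each string, alone and jointly with $\{\Delta\le\epsilon\}$.

Some pilot arm then has gap at most $\epsilon^2$. The elite set therefore contains all pilot arms with $\Delta\le\epsilon-2\epsilon^2$, and none with $\Delta>\epsilon+2\epsilon^2$. By (A1), it differs from the set of $\epsilon$-best pilot arms in $o(nF(\epsilon))$ arms.

In particular, the elite fraction is $(A+o(1))\epsilon^{1/\alpha}$, which gives the claim about the mode. Using also (A2), $K\epsilon^\gamma\to0$ and $Hn^{-1/4}/F(\epsilon)\to0$, we obtain a deterministic $\delta=o(1)$ such that
$$|\hat c(S)-c(S)|\le\delta,\qquad|\hat y(S)-y(S)|\le\delta\qquad\text{for all tree rules }S.$$

**Step 2: Optimality of the chain.** Put $D_r=S_r\setminus S_{r-1}$ and $\lambda_r=\hat y(D_r)/\hat c(D_r)$. We have $\lambda_{r+1}\le\lambda_r$, since otherwise $S_{r+1}$ would have been preferred to $S_r$. The polygon $\Lambda$ through the points $(\hat c(S_r),\hat y(S_r))$, extended by a constant, is thus concave and nondecreasing.

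For any tree rule $S$, the set $S_{r-1}\cup(S\cap D_r)$ is a tree rule. Hence $\hat y(S\cap D_r)\le\lambda_r\hat c(S\cap D_r)$. Summing over $r$ and using the monotonicity of the slopes gives $\hat y(S)\le\Lambda(\hat c(S))$. By concavity this extends to mixtures, so
$$\Lambda(c+\delta)\ge\bar p_K(c)-\delta.\tag{4}$$

For (a), inequality (4) and Proposition 4.7(a) give $\lambda_1\ge\Lambda(1+\delta)/(1+\delta)\ge\kappa-o(1)$. Now use $c(S_1)\ge1$.

For (b), the mixture has cost $c\ge1$, and its empirical cost and yield lie on $\Lambda$. Its true yield is therefore at least $\Lambda(c-\delta)-\delta\ge\bar p_K(c-2\delta)-2\delta$. This is $(1-o(1))p(c)$, because $p(c)\ge\kappa>0$. ∎

### B.2 Proofs of Section 4.4

#### Proposition 4.9

Epoch $j$ contains at most $2^{j+1}$ challenges and resets in total. Assign $M_j$ fresh rewards to each, whether or not all are drawn. Their average misses the arm's mean by more than $w_j$ with probability at most $2e^{-9j/2}$. The union over all epochs $j\ge j_0$ has probability $O(1/m)$. We work outside it.

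From the reset in epoch $j_0$ on, $B\le\mu_{\rm champion}$. A steady arm $i$ can be discarded early only if $B>\mu_i$. If it survives, then afterwards $B\ge\mu_i-2w_j$.

The benchmark decreases only at resets, and the reset in a later epoch $k$ lowers it by at most $2w_k$. Finally, $\sum_{k\ge j}w_k\le Cw_j$. ∎

#### Proposition 4.10

The epochs $j\le j_0$ take $O(m^{2/3}\ln^2m)$ pulls, and the pilots take $O(\sqrt m)$.

**(a)** The resets take $O(m/\ln^3m)$ pulls. Let $X$ count the screening pulls of the late arms. It is a sum of independent variables bounded by $O(\sqrt{\ln m})$, which gives its mean and variance.

Put $\xi_j=(j^22^{-j})^\alpha$ for a late epoch $j$. By (A2), Proposition 4.8(a) and Lemma A.1(i), a non-pilot arm of epoch $j-1$ is $\xi_j$-best, passes $S_1$ and is steady with probability at least $\kappa F(\xi_j)/2$. No such arm exists with probability at most $e^{-cj^2}$, and these probabilities sum to $O(1/m)$.

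Since $\alpha<1/2$, we have $w_{j-1}=o(\xi_j)$. By Proposition 4.9, we may thus assume that $B\ge\mu^*-2\xi_j$ throughout every late epoch $j$. A challenge of arm $i$ in that epoch then lasts at most
$$M_j\mathbf 1\{\Delta_i\le4\xi_j\}+\mathbf 1\{i\text{ passes within the plan}\}\,\sigma(\Delta_i/2).$$

An arm can be challenged only in its own epoch or, if the plan reaches it, in the last one. Let $X'$ be the sum of these bounds over the late arms and these two epochs. The first term has mean $O(1/j)$. If $K$ is the depth used for arm $i$, then (2) bounds the mean of the second by $CL_j^2(c_i/K)^s$. This is $o(c_i)$, because $L_j^2=O(\ln\ln m)$, $K\ge\sqrt{j_0}$ and $c_i\ge1$. Hence $\mathbb EX'=o(t)$.

**(b)** Let $g_j$ be the least gap of a steady non-pilot arm in epoch $j-1$, or $2D$ if there is none. Then $\mathbb P(g_j>x)\le e^{-c2^jx^2}$. Put $\xi_j=g_j+Cw_{j-1}$. This variable is independent of the arms of epoch $j$, and $\mathbb E\xi_j^2=O(2^{-j})$. On the event used in the proof of Proposition 4.9, $B\ge\mu^*-\xi_j$ during every challenge of epoch $j$.

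Call an arm of epoch $j$ *near* if $\Delta_i\le\max(\xi_j/\eta,2^{-j/2})$. Since $F(x)\le Cx^2$, the expected number of near arms per epoch is $O_\eta(1)$. Let $X'$ charge $M_j$ pulls to each near arm and each reset. Then $\mathbb EX'=O_\eta(n\ln n\sqrt{\ln\ln n})=o(t)$.

Every other late arm takes at most
$$V_i=\mathbf 1\{\Delta_i>2^{-j/2}\}\min\{\sigma((1-\eta)\Delta_i),M_j\}$$
pulls. For $k\le M_j$, we have $u_{L_j}(k)+1\le\sqrt{(2+o(1))k\ln j}$. Lemma A.1(ii) therefore gives
$$\mathbb EV_i\le\frac{(2+o(1))\ln j}{(1-\eta)^4}\,\mathbb E\big[\Delta^{-2};\Delta>2^{-j/2}\big].$$
By (A1) and integration by parts, the last expectation is $(A+o(1))\ln 2^j$.

Thus $X=\sum_iV_i$ has the stated mean. The $V_i$ are independent and bounded by $o(t)$, which gives the variance. ∎

### B.3 Proofs of Theorem 4.3 and Corollary 4.4

Put $\epsilon=xW^{-\alpha}$, so that $WF(\epsilon)\to Ax^{1/\alpha}$. Error probabilities are monotone in $x$, and $e^{-Ax^{1/\alpha}}$ decreases continuously from 1 to 0. It therefore suffices to prove the theorem for each fixed $x>0$.

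**Step 1: Lower bound for $\alpha<1/2$.** Apply (1) with $K$ and $\theta$ fixed. Here $mf=O(1)$, and $P(q>\theta)\le f/\theta\to0$ by Markov's inequality. On the first $K$ rewards, each $P_\epsilon$ is absolutely continuous with respect to $P$. By (A2), so is $P_*$. Hence $P_*(q>\theta)\to0$, and then $P_\epsilon(q>\theta)\to0$.

By (A2) and concavity,
$$\sum_iP_\epsilon(\tau_i=K)\le Np_K\Big(\frac{T+K}N\Big)+o(m),$$
where the first term on the right means $p_K(1)(T+K)$ if $N=\infty$. Let $m\to\infty$, then $K\to\infty$ and $\theta\to0$. Proposition 4.7(a) gives $e^*(\epsilon)\ge e^{-WF(\epsilon)}-o(1)$.

**Step 2: Lower bound for $\alpha=1/2$.** If $W=N$, use $e^*(\epsilon)\ge(1-f)^N$. Otherwise apply (1) with $K=\lfloor T^{1-\eta}\rfloor$. Then $Tf=O(\ln^2T)$ and $K\epsilon^2\le T^{-\eta/2}$ for large $T$.

Let $E=\{q>\theta\}$. Some $d\le K^{-1/2}$ satisfies
$$P^d(E)\le P(E)/F(K^{-1/2})\le CK\epsilon^2/\theta.$$
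For $d'\le\epsilon$, the Cauchy–Schwarz inequality gives $P^{d'}(E)^2\le e^{K(d-d')^2}P^d(E)\le eP^d(E)$. The last term of (1) therefore vanishes.

On the first $K$ rewards, $P_\epsilon$ and $P_*$ are within $\sqrt K\epsilon$ in total variation. By Proposition 4.7(b),
$$\sum_iP_\epsilon(\tau_i=K)\le p_K(1)(T+K)+(T+1)\sqrt K\epsilon\le\frac{1+o(1)}{1-\eta}\,W.$$
Let $\eta,\theta\to0$.

**Step 3: Upper bound for $\alpha<1/2$.** Take the longest plan with $t\le(1-\eta)T$. It contains only arms $i\le2m$. By Proposition 4.10(a), it is completed by time $T$ with probability $1-o(1)$. Either it is the entire schedule, or $t\ge(1-\eta-o(1))T$. We claim that
$$\sum_iy_i\ge(1-\eta-o(1))W.\tag{5}$$

- If the plan is the entire schedule, then $N-O(\sqrt N)$ arms have $y_i=1$, and $W\le N$.
- If it stops before the first sweep ends, Proposition 4.8(a) gives $\sum_iy_i\ge(1-o(1))\kappa t$, and $W\le\kappa T$.
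- Otherwise, $N-O(\sqrt N)$ arms use two consecutive rules from the last pilot, with average cost at least $(1-\eta-o(1))T/N$. Proposition 4.8(b) and concavity give (5).

Call an arm of the plan *lucky* if its index is at least $m/\ln m$, its gap is at most $(1-\eta)\epsilon$, it passes within the plan, and it is steady. These events are independent across arms. By (5), (A2) and Lemma A.1(i), their probabilities sum to at least $(1-\eta-o(1))WF((1-\eta)\epsilon)$.

A lucky arm is challenged in an epoch with $w_j=o(\epsilon)$. If one exists and the plan is completed, Proposition 4.9 shows that $a_T$ is $\epsilon$-best. Hence
$$\mathbb P_{\rm SC}(\Delta_{a_T}>\epsilon)\le\exp\{-(1-\eta)WF((1-\eta)\epsilon)\}+o(1).$$
Let $\eta\to0$.

**Step 4: Upper bound for $\alpha=1/2$.** By Proposition 4.10(b), the first sweep finishes arm $n=\lfloor(1-\eta)^5W\rfloor$ by time $T$ with probability $1-o(1)$. Every non-pilot arm in $[\eta W,n]$ is challenged in an epoch with $w_j=o(W^{-1/2})=o(\epsilon)$. As in Step 3, the error probability is at most
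$$\exp\{-((1-\eta)^5-\eta)WF((1-\eta)\epsilon)\}+o(1).$$
Letting $\eta\to0$ completes the proof of Theorem 4.3. ∎

**Step 5: Simple regret.** We have $\int_0^\infty e^{-Ax^{1/\alpha}}dx=\Gamma(1+\alpha)A^{-\alpha}$. The lower bound in Corollary 4.4 follows from Fatou's lemma. For the upper bound, we control the tail of $W^\alpha\Delta_{a_T}$ under SC.

Let $2\le x\le W^{3\alpha/4}$ and $n=\lfloor Wx^{-3/2}\rfloor\ge m^{0.4}$. In sparse mode, Proposition 4.8(a) gives $c(S_1)\le2/\kappa$. In both modes, Proposition 4.10 and Markov's inequality then show that the first sweep finishes arm $n$ by time $T$, except with probability $Cn/W+O(1/m)$.

Since $\epsilon\le W^{-\alpha/4}$, the error in (A2) is $o(1)$. Each non-pilot arm in $[n/2,n]$ is therefore $\epsilon/2$-best, passes in the first sweep and is steady with probability at least $cx^{1/\alpha}/W\ge cx^2/W$. Its epoch satisfies $Cw_j\le\epsilon/2$. Consequently,
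$$\mathbb P_{\rm SC}(W^\alpha\Delta_{a_T}>x)\le Cx^{-3/2}+e^{-c\sqrt x}+O(1/m)\le C'x^{-3/2}.$$
The remaining range $W^{3\alpha/4}<x\le2DW^\alpha$ contributes $O(W^{-\alpha/8})$ to the integral of the tail. Dominated convergence proves the corollary. ∎

### B.4 Proof of Theorem 4.5

The idea is that an algorithm aiming at a high accuracy must sometimes gamble on a lightly sampled arm, and this is too risky for a lower accuracy.

Assume $\mu^*=0$. Fix $R=k^3$ for a large integer $k$, and let $T$ be large in terms of $R$. The constants below do not depend on $R$. Put
$$K=\lceil T/R\rceil,\qquad\epsilon_1=C_0\sqrt{R/T},\qquad\epsilon_2=R/\sqrt T,\qquad\zeta=\sqrt{R/T}\,\ln R.$$

**Step 1: $e^*(\epsilon_2)\le e^{-cR^{4/3}}$.** Run the algorithm of Theorem A.2 on $k^2$ disjoint sets of arms, with budget $\lfloor T/(3k^2)\rfloor$ each. Outside probability $e^{-ck^2}$, at least half of the outputs are $\epsilon_2/5$-best.

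Pull each output $\lfloor T/(3k^2)\rfloor$ fresh times and keep the best $k$. Each average errs by more than $\epsilon_2/5$ with probability at most $2e^{-ck}$. So $k$ or more of them do with probability at most $(2k^2e^{-ck})^k\le e^{-ck^2/2}$. Otherwise, every retained average is at least $-2\epsilon_2/5$, and some retained arm is $3\epsilon_2/5$-best.

Pull each retained arm $\lfloor T/(3k)\rfloor$ fresh times and return the empirical best. It is $\epsilon_2$-best outside a further probability $2ke^{-ck^2}$. Since $k^2=R^{4/3}$, the claim follows.

**Step 2: A noise bound that is uniform in $T$.** Let $Z_{i,n}$ be the total noise in the first $n$ pulls of arm $i$. For every algorithm and every $u\ge C$,
$$\mathbb P\big(\text{some observed }Z_{i,n}>u\sqrt{\max(n,K)}\big)\le CRe^{-cu^2}.\tag{6}$$

To prove this, let block $l\ge0$ of an arm consist of its pulls $2^l,\ldots,2^{l+1}-1$. At most $T2^{-l}$ arms begin block $l$, and the noise in a block is independent of the past. Put $r_l=\max(1,K2^{-l})^{1/4}$ and let $v\ge1$. By the maximal inequality, a partial sum within some block $l$ exceeds $vr_l2^{l/2}$ with probability at most
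$$\sum_lT2^{-l}e^{-v^2r_l^2/2}\le CRe^{-v^2/4}.$$
The thresholds with $2^l\le n$ sum to at most $Cv\sqrt{\max(n,K)}$, which gives (6).

**Step 3: Optimality at $\epsilon_1$ forces a gamble.** Fix an algorithm. Call an arm *heavy* if it has at least $K$ pulls at time $T-K$. Let $E$ be the event that every heavy arm has average at most $-\zeta/2$ at that time.

Let $\mathbb Q$ be the law obtained by lowering every mean by $\zeta$. Applying (6) under $\mathbb Q$ with $u=\frac12\ln R$ gives $\mathbb Q(E)\ge1/2$. Given the original means, the likelihood ratio of $\mathbb Q$ to $\mathbb P$ has second moment at most $e^{T\zeta^2}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(E)\ge\pi_0:=\tfrac14e^{-R\ln^2R}.$$

An arm with $n$ pulls and reward sum $Y$ has posterior gap distribution proportional to
$$e^{-zY-nz^2/2}\,F(dz).\tag{7}$$
For a heavy arm on $E$, compare the intervals $[0,\epsilon_1]\subset[0,\zeta/8]$ and $(\zeta/4,\zeta/2]$ in (7). This bounds its posterior probability of being $\epsilon_1$-best by $Ce^{-cK\zeta^2}\le Ce^{-c\ln^2R}$. There are at most $R$ heavy arms. So, given $E$, some heavy arm is $\epsilon_1$-best with probability at most $0.1$.

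Suppose that the algorithm is within $\pi_0/10$ of $e^*(\epsilon_1)$. Compare it with the modification that, on $E$, spends the last $K$ pulls running the algorithm of Theorem A.2 on new arms. This comparison gives
$$\mathbb P(E,\ \Delta_{a_T}\le\epsilon_1)\ge0.9\,\mathbb P(E)-\pi_0/10\ge0.8\,\mathbb P(E).$$
Hence, with probability at least $0.7\pi_0$, the arm $a_T$ is not heavy and so ends with fewer than $2K$ pulls.

**Step 4: The gamble is suboptimal at $\epsilon_2$.** Apply (6) with $u=C\sqrt R\ln R$ for a large enough $C$. With probability at least $\pi_0/2$, the arm $a_T$ has $n<2K$ pulls and reward sum $Y\le u\sqrt{2K}$.

On this event, (7) and (A1) show that the posterior odds of $(\epsilon_2,2\epsilon_2]$ against $[0,\epsilon_2]$ are at least
$$c\exp\{-2\epsilon_2u\sqrt{2K}-4K\epsilon_2^2\}\ge e^{-CR\ln R}.$$
Therefore $\mathbb P(\Delta_{a_T}>\epsilon_2)\ge e^{-CR\ln^2R}$. For large $R$, this is at least twice the bound of Step 1.

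The theorem follows with $x_1=C_0\sqrt R$, $x_2=R$ and $\rho=\min\{\pi_0/10,\ \tfrac12e^{-CR\ln^2R}\}$. ∎
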